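# Some Convex Programs That Cannot Be Made Quasiseparable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a convex function on $R^n$, and suppose one wants to obtain $f(x)$ exactly, by minimizing over finitely many auxiliary variables, from a program whose objective and constraints are sums of convex functions of single linear forms. Such quasiseparable programs have duals which, as Rockafellar showed, involve only one-dimensional conjugates.

It is shown here that this is impossible for the strictly convex quartic $x_1^2(1-x_2)+(x_1^2+x_2^2)^2$, whatever convex functions of one variable are used. If $f$ is of class $C^3$, it is necessary that at each point the derivative of the Hessian vanish in every direction annihilated by the Hessian. For polynomials of degree at most four this condition is also sufficient on bounded sets, and for quartic forms it is sufficient on all of $R^n$. It is not sufficient in degree six, nor on all of $R^n$ for inhomogeneous quartics.

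As an application, deciding whether a convex quartic form has such a representation is shown to be co-NP-hard.

## 1. Introduction

Let (P) be the problem of minimizing a convex function $f_0$ subject to convex constraints $f_i\le 0$. In [11], Rockafellar assumes the functions differentiable and faithfully convex, as all convex polynomials are. He writes each of them as $h_i(A_ix+a_i)$ plus an affine term, and derives a dual $(D_1)$ whose constraints are essentially linear. To use $(D_1)$ one needs the conjugates of the $h_i$. In the quasiseparable case [11, Example 3], this requires only conjugates of functions of one variable.

Auxiliary variables greatly enlarge the scope of that case. With them one can handle maxima, infimal convolutions, compositions with increasing convex functions, and geometric programs. They are used for reformulation in [11, Example 5], and systematically in modern modeling practice [9]. One may therefore ask whether every convex polynomial, at least, can be brought into quasiseparable form.

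We show that the answer is no, already for a quartic in two variables. Neither the degree nor the dimension can be lowered. Another counterexample is $\operatorname{tr}X^4$ on the symmetric $2\times2$ matrices. These negative results assume no smoothness or algebraicity of the univariate functions, no constraint qualification, and no attainment of infima.

We then determine how far the reduction does reach in degree four. On bounded sets, and globally for forms, the only obstruction is a third-order condition at the points where the Hessian is singular. When the condition holds, the reformulation can be chosen to satisfy the standing assumptions of [11].

The closest earlier impossibility results are those of Fawzi [5], Averkov [2] and Saunderson [13] on lifts over products of small cones. Saunderson's theorem, like ours, allows arbitrary factors of low dimension. All three depend on neighborliness: beyond the polyhedral case, they need supporting hyperplanes that touch the set at two or more prescribed extreme points. The epigraph of a strictly convex polynomial has no such hyperplanes. We follow their plan of combining the factorization of slacks [6, 15] with a combinatorial extraction, but we use the ordering of the positive slacks in place of the pattern of zeros.

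On the positive side, Helton and Nie [7] and Scheiderer [14] obtain semidefinite and second-order cone representations under hypotheses of positive curvature. Our concern is with a different class of representations, and chiefly with points where the curvature degenerates. Quasiseparable programs with linear constraints are the monotropic programs of [12], so the negative results apply to these too. A related synthesis problem for piecewise linear circuits is treated by Chua and Curtin [3].

## 2. Quasiseparable lifts

A function is *quasiseparable* if it is a finite sum of terms $h(\ell(\cdot))$, where $\ell$ is a linear form and $h:R\to(-\infty,+\infty]$ is convex. Let $f$ be finite and convex on a convex set $C\subset R^n$. A *lift* of $f$ on $C$ consists of quasiseparable functions $f_0,\dots,f_m$ on some space $R^n\times R^p$ such that

$$f(x)=\inf\{f_0(x,w)\mid w\in R^p,\ f_i(x,w)\le0,\ i=1,\dots,m\},\qquad x\in C. \tag{2.1}$$

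The lift is *regular* if the infimum is attained for every $x\in C$, and every $h$ is finite, differentiable, and either affine or strictly convex.

In a regular lift each $f_i$ is differentiable and faithfully convex. Indeed, if $f_i$ is affine on a segment, then the forms $\ell$ in its strictly convex terms are constant on that segment, and hence on the whole line. The theory of [11] thus applies, and only univariate conjugates appear in $(D_1)$.

The functions having regular lifts are closed under addition, affine substitution, and finite pointwise maxima. For a maximum, one uses separate auxiliary variables for each function and minimizes a common upper bound on the objectives.

Definition (2.1) is forced if a reformulation is to remain valid under linear perturbations. Suppose $f$ is finite on $R^n$, and suppose that for every $c$ the infimum of $f_0(x,w)-c\cdot x$ under the constraints equals that of $f(x)-c\cdot x$. Then the two sides of (2.1) have the same conjugate, hence the same closure. Since $f$ is finite everywhere, they coincide.

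We write $f''(x)[\cdot,\cdot]$ and $f'''(x)[\cdot,\cdot,\cdot]$ for the second and third derivatives. The condition to be studied is

$$f''(x)[d,d]=0\quad\Longrightarrow\quad f'''(x)[d,v,v]=0\ \text{ for every } v. \tag{Q}$$

It is required for all points $x$ and directions $d$. For convex $f$ its premise means $\nabla^2f(x)d=0$. Among convex functions, (Q) is preserved by addition and by affine substitution.

## 3. The nature of a function having a lift

Let $f$ be convex and differentiable on an open convex set $C$. Its Bregman distance is

$$D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y). \tag{3.1}$$

Call a finite or infinite sequence $x^1,x^2,\dots$ in $C$ *reversing* if

$$D_f(x^j,x^i)>D_f(x^l,x^i)\quad\text{whenever } i<j<l. \tag{3.2}$$

**Theorem 1.** *If $f$ has a lift on $C$, then the lengths of its reversing sequences are bounded by a number depending only on the total number of terms in the lift.*

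*Proof.* For each term $h(\ell(x,w))$ introduce a variable $r$ with $(\ell(x,w),r)\in\operatorname{epi}h$. Require that the sum of the variables belonging to $f_i$ be at most $0$ for $i\ge1$, and at most a new variable $\tau$ for $i=0$. Collecting all variables in a vector $\zeta$, we obtain a convex set

$$S=\{\zeta\mid A_k\zeta\in E_k,\ k=1,\dots,K\}.$$

Here $A_k$ is a linear map into $R^2$, $E_k\subset R^2$ is convex, and $K$ is at most twice the number of terms. For $x\in C$, $f(x)$ is the infimum of $\tau$ over the points of $S$ with first component $x$.

Replace $E_k$ by $A_kS$. This does not change $S$. Moreover, any $\zeta\in\operatorname{ri}S$ now satisfies $A_k\zeta\in\operatorname{ri}E_k$ for all $k$ [10, Theorem 6.6].

Let $x^1,\dots,x^N$ be points of $C$, and put

$$L_i(\zeta)=\tau-f(x^i)-\nabla f(x^i)\cdot(x-x^i).$$

For $\zeta\in S$ and small $s>0$, convexity of $S$ gives $f(x^i+s(x-x^i))\le(1-s)f(x^i)+s\tau$. Hence $L_i\ge0$ on $S$.

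Because of the relative interior condition, the support function of $S$ at a vector $a$ is the attained minimum of $\sum_k\delta^*(b_k\mid E_k)$ subject to $\sum_kA_k^*b_k=a$ [10, Corollary 16.3.1]. Taking $a=-\nabla L_i$, we get affine functions $\lambda_{ik}$ on $R^2$ with

$$L_i=\sum_k\lambda_{ik}\circ A_k,\qquad\lambda_{ik}\ge0\ \text{ on }E_k. \tag{3.3}$$

Fix $j$, and take points $\zeta^\nu\in S$ with first component $x^j$ and with $\tau^\nu\to f(x^j)$. By (3.3) the numbers $\lambda_{ik}(A_k\zeta^\nu)$ are nonnegative and bounded, so we may assume they converge. The image of $R^2$ under the affine map $(\lambda_{1k},\dots,\lambda_{Nk})$ is closed. There are therefore points $p_{jk}\in R^2$ such that

$$\lambda_{ik}(p_{jk})\ge0,\qquad\sum_k\lambda_{ik}(p_{jk})=D_f(x^j,x^i). \tag{3.4}$$

In particular $\lambda_{jk}(p_{jk})=0$.

Now fix $k$ and drop it from the notation. We claim that any $5M^2$ indices include $M$ indices on which

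$$\lambda_i(p_j)\le\lambda_i(p_l)\quad\text{for } i<j<l. \tag{3.5}$$

Each $\lambda_j$ either vanishes identically or has a positive or negative partial derivative in one of the two coordinates. One of these five alternatives holds for $M^2$ of the indices. In the first case (3.5) is trivial. In the others we can choose coordinates $(a,b)$ so that, for these indices,

$$\lambda_j(a,b)=\mu_j(b-m_ja-c_j),\qquad\mu_j>0.$$

Let $\theta(a)=\max_j(m_ja+c_j)$, taken over the same indices, and write $p_j=(a_j,b_j)$. By (3.4), $b_j=\theta(a_j)$. Thus $\lambda_i(p_j)$ is the value at $a_j$ of the function

$$a\mapsto\mu_i(\theta(a)-m_ia-c_i),$$

which is convex, nonnegative, and zero at $a_i$.

Any $M^2$ real numbers have a monotone subsequence of length $M$ [4]. Along such a subsequence $a_j$ lies between $a_i$ and $a_l$ whenever $i<j<l$, and (3.5) follows.

Set $N_0=3$ and $N_{k+1}=5N_k^2$. If $N\ge N_K$, applying the claim successively for $k=1,\dots,K$ leaves three indices satisfying (3.5) for every $k$. Summing over $k$ and using (3.4), we see that (3.2) fails. ∎

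Infinite reversing sequences can be produced from local information.

**Theorem 2.** *Let $f$ be convex and differentiable near $\bar x$, and suppose that one of the following holds.*

(a) *There are numbers $s_j\downarrow0$ and vectors $v_j\to d$ such that*

$$[\nabla f(\bar x+s_jv_j)-\nabla f(\bar x)]\cdot d<0\quad\text{for all } j. \tag{3.6}$$

(b) *$f$ is of class $C^3$, and* (Q) *fails at $\bar x$.*

*Then $f$ has an infinite reversing sequence converging to $\bar x$. Consequently $f$ has no lift on any neighborhood of $\bar x$.*

*Proof.* We may assume $\bar x=0$, $f(0)=0$ and $\nabla f(0)=0$. In case (a), put $x^j=s_jv_j$ and

$$\Delta(j,i)=D_f(x^j,x^i)-D_f(0,x^i)=f(x^j)-\nabla f(x^i)\cdot x^j.$$

For fixed $i$, as $j\to\infty$,

$$\Delta(j,i)=s_j\,[-\nabla f(x^i)\cdot d+o(1)].$$

This is eventually positive and tends to zero. Select indices recursively, taking each new index $l$ so large that $\Delta(l,i)>0$ for all earlier selected $i$, and $\Delta(l,i)<\Delta(j,i)$ for all earlier selected $i<j$. The selected points form a reversing sequence, and Theorem 1 applies to its tails.

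In case (b), there are $d$ and $v$ with $\nabla^2f(0)d=0$ and $f'''(0)[d,v,v]\ne0$. Changing the sign of $d$ if necessary, write the latter number as $-2\gamma$, where $\gamma>0$. The nonnegative function $x\mapsto f''(x)[d,d]$ has a minimum at $0$, so $f'''(0)[d,d,\cdot]=0$. For fixed $\eta>0$, Taylor's formula now gives

$$\nabla f(s(d+\eta v))\cdot d=-\gamma\eta^2s^2+o(s^2).$$

Thus (a) holds with $v_j=d+v/j$ and sufficiently small $s_j$. ∎

## 4. Examples

**Example 1.** (A quartic in two variables). Let

$$f(x_1,x_2)=x_1^2(1-x_2)+(x_1^2+x_2^2)^2. \tag{4.1}$$

Its Hessian is

$$\begin{bmatrix}2-2x_2+4x_2^2+12x_1^2&-2x_1+8x_1x_2\\-2x_1+8x_1x_2&4x_1^2+12x_2^2\end{bmatrix}.$$

The upper left entry is positive, and the determinant equals

$$48x_1^4+24x_2^2(1-x_2+2x_2^2)+4x_1^2(1+6x_2+24x_2^2).$$

This is positive except at the origin, so $f$ is strictly convex. At the origin, $d=(0,1)$ and $v=(1,0)$ give $f''[d,d]=0$ and $f'''[d,v,v]=-2$. Hence $f$ has no lift on any neighborhood of its minimizer.

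Convex functions of one variable are quasiseparable. So are convex polynomials of degree at most three, since they are quadratic. The example is therefore minimal in both dimension and degree.

**Example 2.** (A trace function). For the symmetric matrix $X$ with diagonal entries $a,c$ and off-diagonal entry $b$, let

$$g(X)=\operatorname{tr}X^4=(a^2+b^2)^2+(c^2+b^2)^2+2b^2(a+c)^2. \tag{4.2}$$

This form is convex, because in the Frobenius norm

$$g''(X)[H,H]=2\|XH+HX\|^2+4\|XH\|^2.$$

At $(a,b,c)=(1,0,0)$ one has $g_{cc}=0$ and $g_{bbc}=8$. Hence $g$ has no lift near that point.

**Example 3.** (An obstruction at infinity). With $g$ as in (4.2), let $f(X)=g(X)+\operatorname{tr}X^2$. This quartic is strongly convex, so it satisfies (Q). Nevertheless it has no lift on $R^3$.

Indeed, $s^{-4}D_f(sX,sY)\to D_g(X,Y)$ as $s\to+\infty$. Since the inequalities (3.2) are strict, any finite reversing sequence for $g$ becomes one for $f$ when multiplied by a large $s$. By Theorem 2 such sequences can be arbitrarily long, and Theorem 1 applies.

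**Example 4.** (A sextic satisfying (Q)). Let

$$f(x_1,x_2)=11x_1^2-x_1^4x_2+\rho^6,\qquad\rho^2=x_1^2+x_2^2.$$

The Hessian of $\rho^6$ is at least $6\rho^4I$. Using $8\rho^3|d_1d_2|\le4\rho^2d_1^2+4\rho^4d_2^2$ and $12\rho^3\le4\rho^4+9\rho^2$, we get

$$f''(x)[d,d]\ge(22-13\rho^2+2\rho^4)d_1^2+2\rho^4d_2^2.$$

Thus the Hessian is positive definite except at the origin. There $f'''=0$, so (Q) holds everywhere.

At the points $(s^6,s^5)$, however, $\partial f/\partial x_2=-s^{24}+O(s^{25})$ as $s\downarrow0$. Theorem 2(a) applies with $d=(0,1)$, and $f$ has no lift near the origin.

## 5. Relationships between lifts and condition (Q)

We now prove the converse of Theorem 2(b) for quartics. Examples 3 and 4 show that the restrictions in the statement cannot simply be dropped.

**Theorem 3.** *For a convex polynomial $f$ of degree at most four on $R^n$, the following are equivalent.*

(a) *Every point has a neighborhood on which $f$ has a lift.*

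(b) *$f$ satisfies* (Q) *on $R^n$.*

(c) *$f$ has a regular lift on every bounded convex set.*

*If $f$ is a quartic form, they are also equivalent to:*

(d) *$f$ has a regular lift on $R^n$.*

The proof rests on three lemmas. The first splits $f$ into a part which is nondegenerate at a given point and a form which again satisfies (Q). The second represents the nondegenerate part on an entire cone. The third assembles the pieces; passing from local to global representations is in the spirit of [7].

**Lemma 1.** *Let $f$ be a convex polynomial of degree at most four satisfying* (Q), *and fix $\bar x$. Let $E=\ker\nabla^2f(\bar x)$, and let $u$ denote the orthogonal projection of $w$ on $E^\perp$. Then*

$$f(\bar x+w)=f(\bar x)+\nabla f(\bar x)\cdot w+[\,q(u)+c(u)-|u|^4\,]+g(w), \tag{5.1}$$

*where $q$ is a positive definite quadratic form on $E^\perp$, $c$ is a cubic form, and $g$ is a convex quartic form satisfying* (Q).

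*Proof.* The quadratic term of the Taylor expansion at $\bar x$ depends only on $u$. By (Q) and polarization, so does the cubic term. Let $f_4$ be the quartic term, which is convex as the limit of $s^{-4}f(sw)$. Then (5.1) holds with $g(w)=f_4(w)+|u|^4$.

It remains to verify (Q) for $g$. Let $T$ be the symmetric four-linear form with $T(w,w,w,w)=f_4(w)$, and suppose $g''(a)[b,b]=0$. Both convex summands of $g$ then have zero second derivative. For $f_4$ this says $T(a,a,b,b)=0$. For $|u|^4$ it says that $a$ or $b$ lies in $E$, and so $|u|^4$ contributes nothing to $g'''(a)[b,\cdot,\cdot]$.

We must therefore show $T(a,b,\cdot,\cdot)=0$. The assumptions and this conclusion are symmetric in $a$ and $b$, so we may take $b\in E$. Since $q(u)$ and $c(u)$ are constant in the direction $b$,

$$f''(\bar x+a)[b,b]=12\,T(a,a,b,b)=0.$$

Condition (Q) at $\bar x+a$ now gives $0=f'''(\bar x+a)[b,v,v]=24\,T(a,b,v,v)$ for all $v$. ∎

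**Lemma 2.** *Let $p(t,u)$ be a quartic form on $R\times R^k$, not necessarily convex, whose Hessian at $y=(1,0)$ is positive definite. For some $\varepsilon>0$, $p$ is convex and has a regular lift on the cone*

$$V=\{(t,u)\mid t\ge0,\ |u|_\infty\le\varepsilon t\}.$$

*Proof.* The $r$-th powers of linear forms span the forms of degree $r$. This remains true if only forms with $\ell(y)=1$ are used, since their multiples are dense. Choose finitely many such forms $\ell_j$, with $\ell_1=t$, whose cubes span the cubic forms and whose fourth powers span the quartic forms.

Subtract a small positive multiple of $\sum\ell_j^2$ from the quadratic form $p''(y)$. The remainder is positive definite, hence a sum of squares of linear forms. After an orthogonal transformation of these forms, none of them vanishes at $y$. Normalizing them and adding them to the list, we obtain

$$p''(y)=12\sum_j\gamma_j\ell_j^2,\qquad\gamma_j>0,\quad\ell_j(y)=1.$$

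By Euler's identity, $p$ and $\sum\gamma_j\ell_j^4$ have the same value and gradient at $y$, as well as the same Hessian. Their difference is thus a cubic form plus a quartic form in $x-y$, where $x=(t,u)$. Consequently

$$p=\sum_j[\gamma_j\ell_j^4+r_j(\ell_j)],\qquad r_j(s)=\alpha_j(s-1)^3+\beta_j(s-1)^4. \tag{5.2}$$

On the axis $u=0$ the forms $p$ and $\sum\gamma_j\ell_j^4$ agree by homogeneity, so $\sum_jr_j=0$.

We next make the correction terms small and periodic on a logarithmic scale. Put $\rho_j(\sigma)=e^{-4\sigma}r_j(e^\sigma)$, a smooth function which is $O(\sigma^3)$ at $0$. Fix a smooth function $\chi$ equal to $1$ on $[-3,3]$ and to $0$ outside $(-4,4)$. For $0<\delta<1/8$, let $\psi_j$ be the function of period $1$ which equals $\chi(\sigma/\delta)\rho_j(\sigma)$ on $[-\frac12,\frac12]$. Then

$$\sum_j\psi_j=0,\qquad\|\psi_j\|_{C^2}=O(\delta).$$

Let $\omega\ge0$ be smooth, of period $1$, and zero exactly on $[-\delta,\delta]+Z$. For $\eta>0$, set $\kappa_1=\gamma_1+\psi_1-\eta\omega$, and set $\kappa_j=\gamma_j+\psi_j$ for $j\ne1$. Define

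$$h_j(s)=s^4\kappa_j(\log|s|),\quad h_j(0)=0,\qquad F=\sum_jh_j(\ell_j). \tag{5.3}$$

Each $h_j$ is of class $C^2$, and for $s\ne0$

$$h_j''(s)=s^2\,(12\kappa_j+7\kappa_j'+\kappa_j'')(\log|s|).$$

Choose first $\delta$ and then $\eta$ so small that these expressions are positive. The $h_j$ are then strictly convex.

We compare $F$ with $p$ at points of $V$ with $t=e^\sigma$. Both functions are multiplied by $e^4$ when $x$ is multiplied by $e$, so it is enough to take $|\sigma|\le\frac12$.

If $|\sigma|\le2\delta$ and $\varepsilon$ is small, then $|\log\ell_j(x)|\le3\delta$ for all $j$, and (5.2) gives

$$F(x)=p(x)-\eta t^4\omega(\sigma). \tag{5.4}$$

If $2\delta\le|\sigma|\le\frac12$, then (5.4) still holds on the axis $u=0$, because $\sum\psi_j=0$. Here $\omega(\sigma)>0$. By compactness, $F<p$ throughout this part of $V$ when $\varepsilon$ is small.

Thus $F\le p$ on $V$, with equality at the origin and wherever $\log t\in[-\delta,\delta]+Z$. Let $a$ range over a finite $\delta$-net of $[0,1]$. On $V$, $p$ is the pointwise maximum of the quasiseparable functions $e^{-4a}F(e^ax)$. This proves the lemma. ∎

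**Lemma 3.** *Let $f$ be a strictly convex polynomial.*

(i) *If every point is interior to a polyhedron on which $f$ has a regular lift, then $f$ has a regular lift on every bounded convex set.*

(ii) *If $f$ is a form, and every nonzero point is interior to a polyhedral cone on which $f$ has a regular lift, then $f$ has a regular lift on $R^n$.*

*Proof.* On every line $f$ is a convex polynomial of degree at least two. Hence $f$ is cofinite, that is, $f(x)/|x|\to+\infty$, and $\nabla f$ is a homeomorphism of $R^n$ onto itself [10, Theorems 26.5 and 26.6].

Let $y$ be interior to a polyhedron $U$ as in the hypothesis. Choose a polyhedron $G\subset\nabla f(U)$ with $\nabla f(y)$ in its interior. In case (ii), $\nabla f(U)$ is a cone, and we take $G$ to be a cone. Define

$$F_y(x)=\min_z\{f(z)+\delta^*(x-z\mid G)\}. \tag{5.5}$$

The minimum is attained because $f$ is cofinite. Taking $z=x$ shows $F_y\le f$. If $\nabla f(x)\in G$, then for every $z$

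$$f(z)+\delta^*(x-z\mid G)\ge f(z)+\nabla f(x)\cdot(x-z)\ge f(x).$$

Thus $F_y=f$ on $(\nabla f)^{-1}(G)$. This set is a neighborhood of $y$, and in case (ii) it is a cone containing the origin.

A minimizer $z$ in (5.5) satisfies $\nabla f(z)\in\partial\delta^*(x-z\mid G)\subset G$, and hence $z\in U$. We may therefore add the linear constraints $z\in U$ and replace $f(z)$ by its lift on $U$. The epigraph of $\delta^*(\cdot\mid G)$ is polyhedral, so this gives a regular lift of $F_y$ on $R^n$.

Finitely many of the sets $(\nabla f)^{-1}(G)$ cover a given compact set, or in case (ii) the unit sphere and hence all of $R^n$. On the set covered, $f$ is the maximum of the corresponding functions $F_y$. ∎

*Proof of Theorem 3.* Clearly (d) implies (c), and (c) implies (a). By Theorem 2, (a) implies (b). Assume (b).

A convex polynomial can be written as $h(Ax)+b\cdot x$, where $A$ projects onto a complement of its lineality space and $h$, its restriction to that complement, is strictly convex [11, §2]. The restriction inherits (Q), and it is a form if $f$ is. We may thus suppose $f$ strictly convex, without increasing the dimension.

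We first prove (d) for forms, by induction on $n$. The case $n=0$ is trivial. Let $y\ne0$. Then $\nabla f(y)\cdot y=4f(y)>0$, so the hyperplane

$$W=\{w\mid\nabla f(y)\cdot w=0\}$$

is complementary to $y$. Apply Lemma 1 at $w=0$ to the polynomial $w\mapsto f(y+w)$ on $W$. Homogenizing the resulting identity gives

$$f(ty+w)=p(t,u)+g(w),\qquad p(t,u)=f(y)t^4+t^2q(u)+tc(u)-|u|^4. \tag{5.6}$$

The form $g$ is convex, satisfies (Q), and has $n-1$ variables. By induction it has a regular lift on $W$.

The Hessian of $p$ at $(1,0)$ is block diagonal, with blocks $12f(y)$ and $\nabla^2q$, so Lemma 2 applies to $p$. Hence $f$ has a regular lift on the polyhedral cone $\{ty+w\mid(t,u)\in V\}$, which has $y$ in its interior. Lemma 3(ii) yields (d).

Now let $f$ be a general strictly convex polynomial satisfying (b), and apply Lemma 1 at any point $\bar x$. By what has just been proved, the form $g$ in (5.1) has a regular lift on $R^n$. The bracket in (5.1) equals $p(1,u)-1$, where

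$$p(t,u)=t^4+t^2q(u)+tc(u)-|u|^4.$$

By Lemma 2 it has a regular lift on a polyhedral neighborhood of $w=0$. Lemma 3(i) yields (c). ∎

The criterion also lets us show that lifts are hard to recognize. The device of placing a biquadratic form inside a convex quartic is borrowed from [1].

**Theorem 4.** *It is co-NP-hard to decide whether a quartic form with rational coefficients, known to be convex, has a lift on the whole space.*

*Proof.* Given integers $a_1,\dots,a_n$, it is NP-complete to decide whether $a\cdot s=0$ for some $s\in\{-1,1\}^n$ [8]. Let the bilinear forms $B_k(x,y)$ on $R^n\times R^n$ be

$$x_iy_j-x_jy_i,\qquad x_iy_i-x_1y_1,\qquad(a\cdot x)\,y_1.$$

They all vanish at a pair of nonzero vectors if and only if both vectors are multiples of such an $s$. Let $\beta$ be the sum of the squares of all their coefficients, put $\varepsilon=1/(4\beta+3)$, and define on $R^{2n+1}$

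$$f(x,y,z)=(|x|^2+z^2)^2+(|y|^2+z^2)^2+\varepsilon\Big[\sum_kB_k(x,y)^2+z^2x_1y_1\Big].$$

We estimate the second derivative in a direction $d=(\xi,\eta,\zeta)$. Put

$$P=(|x|^2+z^2)(|\xi|^2+\zeta^2)+(|y|^2+z^2)(|\eta|^2+\zeta^2).$$

The first two terms of $f$ contribute at least $4P$. The second derivative of $B_k^2$ is

$$2B_k(\xi,y)^2+2B_k(x,\eta)^2+4B_k(\xi,y)B_k(x,\eta)+4B_k(x,y)B_k(\xi,\eta).$$

Its last two terms, summed over $k$, are at least $-8\beta|x||\xi||y||\eta|\ge-4\beta P$. The second derivative of $z^2x_1y_1$ is

$$2\zeta^2x_1y_1+4z\zeta(\xi_1y_1+x_1\eta_1)+2z^2\xi_1\eta_1\ge-3P.$$

Therefore

$$f''[d,d]\ge3P+2\varepsilon\sum_k[B_k(\xi,y)^2+B_k(x,\eta)^2], \tag{5.7}$$

and $f$ is convex.

If the point and the direction are nonzero and $P=0$, then one of them lies in the $x$-space and the other in the $y$-space. So if no $s$ exists, (5.7) shows that the Hessian is positive definite away from the origin. At the origin $f'''=0$. Hence (Q) holds, and $f$ has a lift by Theorem 3.

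If $s$ exists, take the point $(s,0,0)$, with $d=(0,s,0)$ and $v=(0,0,1)$. Then $f''[d,d]=0$ and $f'''[d,v,v]=2\varepsilon$. By Theorem 2 there is no lift. ∎

**Remark 1.** The number of terms needed in Theorem 3(c) cannot be bounded in terms of the dimension, even on a fixed set. For $f$ as in (4.1) and $\varepsilon>0$, the quartic $f+\varepsilon|x|^2$ satisfies (Q), and so has a lift on $(-1,1)^2$. Every finite reversing sequence for $f$ remains reversing when $\varepsilon$ is small. By Theorem 1, the least number of terms tends to infinity as $\varepsilon\downarrow0$.

**Remark 2.** The functions (5.3) are fourth powers multiplied by factors periodic in $\log|s|$. We do not know whether Theorem 3 remains true with pure powers, as in $\ell^p$-programming. We have also not characterized the inhomogeneous quartics having lifts on all of $R^n$, or the polynomials of higher degree having lifts.

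## REFERENCES

1. A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, "NP-hardness of deciding convexity of quartic polynomials and related problems," Math. Programming 137 (2013), 453-476.

2. G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," SIAM J. Appl. Algebra Geom. 3 (2019), 128-151.

3. L. O. Chua and D. J. Curtin, "Synthesis of reciprocal piecewise-linear n-port resistors," Memorandum UCB/ERL M78/84, U. of California, Berkeley, 1978.

4. P. Erdős and G. Szekeres, "A combinatorial problem in geometry," Compositio Math. 2 (1935), 463-470.

5. H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," Math. Programming 175 (2019), 109-118.

6. J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," Math. Oper. Res. 38 (2013), 248-264.

7. J. W. Helton and J. Nie, "Sufficient and necessary conditions for semidefinite representability of convex hulls and sets," SIAM J. Optim. 20 (2009), 759-791.

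8. R. M. Karp, "Reducibility among combinatorial problems," in Complexity of Computer Computations, Plenum, New York, 1972, 85-103.

9. M. Lubin, E. Yamangil, R. Bent and J. P. Vielma, "Polyhedral approximation in mixed-integer convex optimization," Math. Programming 172 (2018), 139-168.

10. R. T. Rockafellar, Convex Analysis, Princeton Univ. Press, 1970.

11. R. T. Rockafellar, "Some convex programs whose duals are linearly constrained," in Nonlinear Programming, Academic Press, New York, 1970, 293-322.

12. R. T. Rockafellar, "Monotropic programming: descent algorithms and duality," in Nonlinear Programming 4, Academic Press, New York, 1981, 327-366.

13. J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," SIAM J. Optim. 30 (2020), 1033-1047.

14. C. Scheiderer, "Smooth hyperbolicity cones are second-order cone representable," arXiv:2509.17121, 2025.

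15. M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," J. Comput. System Sci. 43 (1991), 441-466.
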